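# Zero-Compute Experts Routed by a Vector Quantizer: A Lie Bracket Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how well $m$ constant experts approximate a smooth function $\beta:[0,1]^d\to\mathbb R^q$ when each input is routed to the nearest of $m$ freely placed prototypes. The answer depends on the Lie brackets of the output gradients. Let $w_j$ be the bracket length needed to span $j$ dimensions, and let $D$ be the largest value of $\sum_j w_j/(2w_j-1)$ over the input space. We prove that: (i) the squared error is at most $m^{-2/D+o(1)}$ for every smooth $\beta$, and $O(m^{-2/D})$ for analytic and for generic $\beta$; (ii) it is at least $cm^{-2/D}$ if the brackets span all directions at a maximizing point, or if $\beta$ is curved in the directions they miss. For a generic function with three inputs and two outputs, the exact order is $m^{-3/4}$. One bias per expert improves this to $O(m^{-4/5})$, and Frobenius integrability explains when such an improvement is possible.

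**Keywords:** Mixture of experts, vector quantization, approximation error, Voronoi diagrams, sub-Riemannian geometry.

## 1 Introduction

A mixture of experts (MoE) answers each input by consulting a small part of a large collection of predictors. In the simplest design, one expert is consulted and that expert is a stored constant, so all computation takes place in the router. Dar (2025) analyzed this zero-compute model through high-rate quantization theory. For $m$ regions of bounded normalized moment of inertia, he bounded the excess approximation error by $O(m^{-2/d})$ and left the choice of region shapes open.

That analysis does not specify how the router finds the region of an input. A vector quantizer does so by storing $m$ prototypes and selecting the nearest one. In this paper, we ask for the best error when the router is such a quantizer. We allow the experts to store vectors, as the constant experts of Jin et al. (2024) do.

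Good regions are long in the directions where $\beta$ does not change and thin along its gradients. However, the face between two nearest-neighbor regions is perpendicular to the segment joining their prototypes. Thin regions therefore require prototypes arranged on surfaces that are nearly tangent to all the gradients. With two or more outputs, Lie brackets obstruct the existence of such surfaces. We determine the cost of this obstruction.

Our contributions are the following:

1. A construction of prototypes whose error is governed by an effective dimension computed from the brackets. It needs no constant-rank assumption, so it covers critical points and other singularities.
2. A matching lower bound for arbitrary prototypes and expert constants. For generic functions, this gives an explicit exponent in terms of $d$ and $q$.
3. A comparison with linear routing. For analytic functions satisfying a curvature condition, the two routers have the same rate exactly when the gradients span an integrable distribution.

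## 2 Related Work

### 2.1 Constant Experts and High-Rate Quantization

The order $m^{-2/d}$ comes from vector quantization (Gersho, 1979; Zador, 1982), which is the case $\beta(x)=x$ of our problem. Misra et al. (2011) quantize input coordinates separately in order to compute a function of them. Dar (2025) allows general segmentations. He et al. (2026) prove a uniform error bound of order $m^{-1/d}$ for constant experts with linear routing and Lipschitz targets.

### 2.2 Piecewise-Constant Approximation

The closest results are those of Davydov (2012) and Davydov et al. (2020). For scalar functions, they obtain the squared error $O(m^{-4/(d+1)})$ on freely chosen convex regions, by slicing small cubes perpendicularly to the gradient. Those segmentations are generally not Voronoi diagrams. Our formula reduces to their exponent when $q=1$, where all brackets vanish.

Nivoliers and Lévy (2013) optimize Voronoi sites for function approximation numerically. Györfi and Weiss (2020) and Bettinger et al. (2026) analyze prototype rules whose sites are random or form a net. We know of no earlier connection between these problems and Lie brackets.

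### 2.3 Tools from Geometry

The weights $w_j$ are standard in sub-Riemannian geometry, where their sum gives a Hausdorff dimension (Mitchell, 1985). Our charts adapt those of Nagel et al. (1985) and Street (2011), and our translation estimate follows Hörmander (1967). We obtain general position by avoiding thin slabs, as in the construction of thick triangulations (Cheeger et al., 1984). We also use the mixed-cell argument of Huber and Sturmfels (1995) and the variational idea of Ekeland (1974). The versions we need are proved in the appendices.

## 3 Problem and Model Definition

Let $\Omega=[0,1]^d$ and $y=\beta(x)+\epsilon\in\mathbb R^q$. The input has a density $p_x$ on $\Omega$ that is bounded above and below by positive constants. The noise is independent of $x$, has mean zero, and satisfies $\mathbb E|\epsilon|^2=\sigma^2$. The function $\beta$ is smooth, meaning $C^\infty$, on a neighborhood of $\Omega$. We write $J(x)$ for its Jacobian and $H(x)[v]\in\mathbb R^q$ for its second derivative in the direction $v$.

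A predictor with *nearest-neighbor routing* has distinct prototypes $s_i\in\mathbb R^d$ and constants $c_i\in\mathbb R^q$, and outputs

$$\widehat\beta(x)=c_i\qquad\text{for } i\in\arg\min_k|x-s_k|^2 .$$

Ties are broken by index. Its test error is $\sigma^2+\int_\Omega|\widehat\beta-\beta|^2p_x$. The excess approximation error is

$$e_m^{\rm NN}=\inf\int_\Omega|\widehat\beta-\beta|^2p_x ,$$

where the infimum is over such predictors with at most $m$ experts.

*Linear routing* selects the largest of $m$ affine scores. Equivalently, it minimizes $|x-s_k|^2-b_k$, with a free bias $b_k$ for each expert (Aurenhammer, 1987). Its excess approximation error is $e_m^{\rm lin}\le e_m^{\rm NN}$. We address two questions:

- At what rate does $e_m^{\rm NN}$ decay for a given $\beta$?
- For which $\beta$ do the biases improve this rate?

## 4 Approximation Error of MoE with Nearest-Neighbor Routing

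### 4.1 The Effective Dimension

The Lie bracket of two vector fields is $[V,W]=(\partial W)V-(\partial V)W$, where $\partial V$ is the Jacobian of $V$. Set $X_a=\nabla\beta_a$. Let $\mathcal V_k(x)$ be the span at $x$ of the brackets $[X_{a_1},[X_{a_2},\dots,X_{a_l}]]$ of length $l\le k$, where the gradients themselves have length one. Let $\mathcal V_\infty(x)=\bigcup_k\mathcal V_k(x)$. Define

$$w_j(x)=\min\{k:\dim\mathcal V_k(x)\ge j\},\qquad j=1,\dots,d,$$

with $\min\emptyset=\infty$. Put $\alpha(w)=w/(2w-1)$ and $\alpha(\infty)=1/2$. The *effective dimension* is

$$D_\beta=\max_{x\in\Omega}\ \sum_{j=1}^d\alpha(w_j(x)). \tag{1}$$

The maximum exists because every sequence of weight vectors has a coordinatewise nondecreasing subsequence. Near any point the weights can only decrease, and a decrease would increase the sum. Hence the weights are constant in $\Omega$ near each maximizer.

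**Assumption 1.** At some maximizer $x$ of (1), $H(x)[v]\ne0$ for every nonzero $v$ orthogonal to $\mathcal V_\infty(x)$.

The assumption holds automatically if $\mathcal V_\infty(x)=\mathbb R^d$. Some assumption is necessary otherwise, since $\beta(x)=x_1$ has error $O(m^{-2})$ in every dimension.

**Theorem 1.**

1. *For every smooth $\beta$, $e_m^{\rm NN}\le m^{-2/D_\beta+o(1)}$.*
2. *If $\beta$ is real analytic near $\Omega$, then $e_m^{\rm NN}=O(m^{-2/D_\beta})$.*
3. *For every smooth $\beta$ satisfying Assumption 1, $e_m^{\rm NN}\ge c\,m^{-2/D_\beta}$ for some $c>0$.*

The upper bounds are proved for the squared uniform error, with $c_i=\beta(s_i)$. The lower bound is proved in Appendix B for the square of the mean absolute error.

The following heuristic explains $\alpha$. If the pointwise error is $\delta$, the squared distance to the nearest prototype has derivative $O(\delta)$ along each gradient. Across a region of length $h$, this squared distance changes by about $h^2$. A displacement $h$ in a direction of weight $w$ can be produced by following gradients for time $h^{1/w}$. Thus $h^2\lesssim\delta h^{1/w}$, which is $h\lesssim\delta^{\alpha(w)}$.

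As an example, let $\beta(x)=(x_1,\ x_2+x_1x_3)$. Then $X_1=(1,0,0)$, $X_2=(x_3,1,x_1)$ and $[X_1,X_2]=(0,0,1)$. The weights are $(1,1,2)$, so $D_\beta=8/3$ and $e_m^{\rm NN}=\Theta(m^{-3/4})$.

### 4.2 Forming the Routing Segmentation

A *bracket system* is a finite list of smooth vector fields $V_a$ near $\Omega$, with positive integer degrees $k_a$, such that

$$[V_a,V_b]=\sum_{c:\ k_c\le k_a+k_b}\gamma_{ab}^c\,V_c$$

for smooth functions $\gamma_{ab}^c$. Its weights and effective dimension are defined as above, using $\operatorname{span}\{V_a(x):k_a\le k\}$ in place of $\mathcal V_k(x)$.

**Theorem 2.** *Consider a bracket system of effective dimension $D$. There is a constant $C$ such that, for every small $\delta>0$, some set $S$ of at most $C\delta^{-D}$ points has the following property. If $x\in\Omega$ and $s$ is a point of $S$ nearest to $x$, then*

$$|x-s|^2\le C\delta,\qquad |\langle x-s,V_a(x)\rangle|\le C\delta\quad\text{whenever }k_a=1 .$$

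The proof is in Appendix A. It builds $d$ branched hypersurfaces, each the boundary of a cell decomposition at its own scale, and takes their common points as prototypes. Branching lets these hypersurfaces follow the vector fields approximately even when no smooth surface is tangent to them.

If the gradients belong to the system with degree one, Taylor's formula gives $|\beta(x)-\beta(s)|\le C\delta$. Hence $e_m^{\rm NN}=O(m^{-2/D})$. Appendix C.1 supplies the systems that give the upper bounds in Theorem 1.

### 4.3 The Rate for Generic Functions

For $q\ge2$, the part of degree $k$ of the free Lie algebra on $q$ generators has dimension

$$W_q(k)=\frac1k\sum_{l\mid k}\mu(l)\,q^{k/l},$$

where $\mu$ is the Möbius function (Reutenauer, 1993). List each integer $k\ge1$ exactly $W_q(k)$ times, in increasing order. Let $w_1^*,\dots,w_d^*$ be the first $d$ entries, and set $D_{d,q}=\sum_j\alpha(w_j^*)$.

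**Theorem 3.** *Let $q\ge2$. Every smooth $\beta$ satisfies $e_m^{\rm NN}=O(m^{-2/D_{d,q}})$. For an open dense set of $\beta\in C^\infty(\Omega,\mathbb R^q)$, $e_m^{\rm NN}=\Theta(m^{-2/D_{d,q}})$.*

The proof is in Appendix C.2. For $q\le d\le q(q+1)/2$, the rate is $m^{-6/(2d+q)}$. The table compares decay exponents. Its last column comes from the upper bound in Proposition 4 below.

| $(d,q)$ | Generic weights | Classical, $2/d$ | Nearest neighbor | Linear |
|---|---|---|---|---|
| $(3,2)$ | $1,1,2$ | $2/3$ | $3/4$ | $4/5$ |
| $(4,2)$ | $1,1,2,3$ | $1/2$ | $30/49$ | $2/3$ |
| $(5,2)$ | $1,1,2,3,3$ | $2/5$ | $15/29$ | $4/7$ |
| $(6,3)$ | $1,1,1,2,2,2$ | $1/3$ | $2/5$ | $4/9$ |

### 4.4 Differences Between Nearest-Neighbor and Linear Routing

Let $q_\beta=\max_\Omega\operatorname{rank}J$. The following benchmark adapts the results of Davydov (2012) to vector outputs and affine scores.

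**Proposition 4.** *We have $e_m^{\rm lin}=O(m^{-4/(d+q_\beta)})$. This order is exact if, at some point of $\Omega$, $J$ has rank $q_\beta$ and $H[v]\neq0$ for all nonzero $v\in\ker J$.*

**Corollary 5.** *Let $\beta$ be real analytic and satisfy Assumption 1. If $\mathcal V_2=\mathcal V_1$ wherever $J$ has rank $q_\beta$, then both routers have error $\Theta(m^{-4/(d+q_\beta)})$. Otherwise, $e_m^{\rm lin}/e_m^{\rm NN}=O(m^{-\gamma})$ for some $\gamma>0$.*

Both are proved in Appendix C.3. The equality $\mathcal V_2=\mathcal V_1$ is the Frobenius integrability condition for the span of the gradients.

## 5 Learning the Constant Experts: The Resulting Tradeoff

Fix the prototypes and draw $n$ independent training examples. Set each constant to the mean output in its region, or to zero if the region contains no example.

**Corollary 6.** *Let $D=D_\beta$ for analytic $\beta$, or $D=D_{d,q}$ for smooth $\beta$ with $q\ge2$. There are at most $m$ prototypes for which the expected test error is $\sigma^2+O(m^{-2/D}+m/n)$. For $m\asymp n^{D/(D+2)}$, this is $\sigma^2+O(n^{-2/(D+2)})$.*

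The proof is in Appendix C.4. Thus $D$ replaces $d$ in the tradeoff studied by Dar (2025). As in that work, the segmentation is given to the learner. Here it depends on $\beta$.

## 6 Conclusion

When constant experts are routed by a vector quantizer, a direction of weight $w$ contributes $w/(2w-1)$ to the dimension that governs their error. This determines the rate for generic smooth functions with several outputs, and for all analytic functions satisfying Assumption 1. We have not determined the leading constant, the rate when Assumption 1 fails, or an efficient way to learn the prototypes.

## Appendix A. Proof of Theorem 2: Forming the Prototypes

Fix closed cubes $\Omega\subset\Omega_1\subset\Omega_2\subset\Omega_3$ in the domain of the fields, each inside the interior of the next. We choose a large $R$, then a small $\eta$, and then take $\delta\le\eta^2$. Until the last step, the constants $C,c$ and those in $O(\cdot)$ do not depend on $R,\eta,\delta$.

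### A.1 Local Scales

For $0<t\le\sqrt\delta$, let $A_t(x)$ be the matrix with columns

$$\eta\,t^{-1}(t^2/\delta)^{k_a}V_a(x).$$

Let $\sigma_1\ge\dots\ge\sigma_d$ denote its singular values, padded with zeros. We have

$$|A_t^T\nu|\le \frac t{t'}\,|A_{t'}^T\nu|\quad(t\le t'),\qquad \|A_t(x)-A_t(y)\|\le \frac{C\eta|x-y|}{\sqrt\delta}. \tag{2}$$

Let $h_i(x)$ be the largest $t\le\sqrt\delta$ with $\sigma_i(A_t(x))\le1$. Then $h_1\le\dots\le h_d$, and $\sigma_i(A_{h_i})=1$ unless $h_i=\sqrt\delta$.

If $w=w_i(x)$ is finite, the columns of degree less than $w$ have rank less than $i$. Thus $\sigma_i(A_t(x))\le C\eta t^{2w-1}/\delta^w$. If $w=\infty$, then $\sigma_i=0$. In both cases,

$$h_i(x)\ge\delta^{\alpha(w_i(x))}\ge\delta. \tag{3}$$

The first inequality in (2) also gives, for $t=h_i(x)$ and small $\eta'$,

$$\sigma_i(A_t(y))^2=\sigma_i(A_t(x))^2+O(\eta')\ \Longrightarrow\ h_i(y)=(1+O(\eta'))\,t. \tag{4}$$

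### A.2 Charts

Let $Y^t=t\,[A_t\ \ I]$, and regard its columns $Y_a$ as vector fields. They have $C^1$ norm $O(\eta)$. The definition of a bracket system and $t^2/\delta\le1$ give

$$[Y_a,Y_b]=\sum_cO(\eta)\,Y_c. \tag{5}$$

For a bracket involving one of the last $d$ columns, the expansion uses only those $d$ columns.

Fix a *level* $i\in\{1,\dots,d\}$. For $x\in\Omega_3$, put $t=h_i(x)$ and $Y=Y^t$. The row space of $Y(x)$ is

$$W_x=\{(A_t(x)^T\nu,\nu):\nu\in\mathbb R^d\}.$$

For $u\in W_x$, let $\Phi_x(u)$ be the point reached from $x$ by following the field $Yu$ for unit time.

**Lemma 7.** *The map $\Phi_x$ is a diffeomorphism from $\{|u|<300\}$ onto a neighborhood of $x$. Denote its inverse by $u_x=u_x^i$, with $|u_x|=\infty$ elsewhere. If $x,y,z\in\Omega_3$ and $|u_x(y)|,|u_y(z)|\le120$, then:*

- *(a) $Y(y)^T\nabla|u_x|^2(y)=2u_x(y)+O(\eta)$;*
- *(b) $h_i(y)=(1+O(\eta))h_i(x)$;*
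- *(c) $u_x(z)=u_x(y)+u_y(z)+O(\eta)$ and $u_y(x)=-u_x(y)+O(\eta)$;*
- *(d) $|u^k_x(y)|\le|u^i_x(y)|+O(\eta)$ for $k>i$.*

*Moreover, (e) $|u_x(x+v)|\le|v|/t+O(\eta)$ for $|v|\le2t$.*

*Proof.* Along the orbit $y(\theta)=\Phi_x(\theta u)$, with $|u|\le3000$, equation (5) gives $\dot Y=BY+Y\Gamma$. Here $B=\partial(Yu)$ and $\Gamma=O(\eta)$. Therefore

$$Y(y(\theta))=T(\theta)\,Y(x)\,Q(\theta), \tag{6}$$

where $\dot T=BT$, $\dot Q=Q\Gamma$ and $T(0)=Q(0)=I$. In particular, $Q=I+O(\eta)$. Variation of constants gives

$$\partial\Phi_x(u)=T(1)\,Y(x)\int_0^1Q(\theta)\,d\theta\qquad\text{on }W_x.$$

Let $\Pi_x$ be the orthogonal projection onto $W_x$. We have $Y(x)=Y(x)\Pi_x$, and $Y(x)$ is invertible on $W_x$. Hence $\Phi_x$ is a local diffeomorphism, and for every constant vector $\xi$,

$$\text{the pullback of the field }Y\xi\text{ is }\ \Pi_x\xi+O(\eta|\xi|). \tag{7}$$

To prove injectivity, take $u\ne u'$ of norm less than $300$. For $\xi\in W_x$ with $|\xi|\le900$, the unit-time flow of (7) takes $u$ to $u+\xi+O(\eta)$. By Brouwer's theorem, some $\xi\ne0$ takes $u$ to $u'$. The image of this path is an orbit of $Y\xi$ with nonzero initial velocity $v_0$. Since $Y\xi$ has Lipschitz constant $O(\eta)$, the velocity stays within $|v_0|/2$ of $v_0$. The endpoints $\Phi_x(u)$ and $\Phi_x(u')$ therefore differ.

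Part (a) follows from (7). By (6), the projection onto the row space of $Y(y)$ is $\Pi_x+O(\eta)$. Its lower right block is $(I+A_t(y)A_t(y)^T)^{-1}$, so (4) gives (b). Consequently $Y^{h_i(y)}$ equals $Y$ times a diagonal matrix $I+O(\eta)$, and $\Pi_y=\Pi_x+O(\eta)$.

Integrating (7) along the orbit from $y$ to $z$ gives the first identity in (c). Following the orbit from $y$ back to $x$, in the chart at $y$, gives the second. For (d), apply (7) at level $k$, noting that $Y^{h_i(x)}$ equals $Y^{h_k(x)}$ times a diagonal matrix with entries in $(0,1]$. For (e), take $\xi=(0,v/t)$. ∎

Write $\phi_p=|u_p|^2$, and let $\bar u$ denote the last $d$ coordinates of $u$. Suppose $|u_y(p)|,|u_y(p')|\le100$. By (a)–(c), the vector $\nu=h_i(y)\nabla(\phi_p-\phi_{p'})(y)$ satisfies

$$\big(A_{h_i(y)}(y)^T\nu,\ \nu\big)=2u_p(p')+O(\eta). \tag{8}$$

### A.3 Nets in General Position

Call $p$ *near* $y$ at level $i$ if $|u_y^i(p)|\le20$. For $i=d,d-1,\dots,1$, choose $P_i\subset\Omega_3$ maximal subject to two conditions, with a small $\kappa=\kappa(d)>0$ fixed below.

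- **(N1)** $|u_p^i(p')|\ge1$ for distinct $p,p'\in P_i$.
- **(N2)** Suppose $y\in\Omega_3$ and, for each $k\ge i$, the distinct points $p_k,p'_k\in P_k$ are near $y$ at level $k$. Then $\bar u^i_{p_i}(p_i')$ is at distance at least $\kappa$ from $\operatorname{span}\{\bar u^k_{p_k}(p_k'):k>i\}$.

By (3) and (e), condition (N1) bounds the size of $P_i$, so a maximal set exists. By (c) and a packing bound, at most $N_0=N_0(d)$ points of $P_i$ satisfy $|u_x(p)|\le100$.

We claim that every $x\in\Omega_2$ has a point $p\in P_i$ with $|u_x(p)|\le3$. Otherwise, any $\Phi_x(u)$ with $|u|\le1$ can be added to $P_i$ without violating (N1), so adding it violates (N2). By (c) and (d), every net point in the violation has coordinates of norm at most $100$ in the chart at $x$ of its own level. Thus $\bar u$ lies within $2\kappa$ of one of at most $N_0^{2d}$ affine subspaces, each of dimension at most $d-i$.

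Since $\sigma_i(A_{h_i}(x))\le1$, the possible values of $\bar u$ include a ball of dimension $d-i+1$ and radius $1/\sqrt2$. The neighborhood of each subspace covers a fraction at most $C_d\kappa$ of that ball. For small $\kappa$ this is a contradiction, which proves the claim.

For $y\in\Omega_1$, apply the claim at $y$ and at a point $y'$ with $|u_y(y')|=7$. It follows that the two smallest values of $\phi_p(y)$, $p\in P_i$, counted with multiplicity, are at most $121$. Every point attaining either value is near $y$.

Let $g_i(y)\in[0,121]$ be the difference between these two values. Locally, $g_i$ is a continuous selection from finitely many smooth differences $\phi_p-\phi_{p'}$. Its zero set is the $i$th branched hypersurface. Define

$$S=\big\{y:\ g_1(y)=\dots=g_d(y)=0,\ \operatorname{dist}(y,\Omega)\le R^2\sqrt\delta/2\big\}.$$

### A.4 Estimates for the Normals

Fix $x\in\Omega$, and let $\mathcal B$ be the closed ball of radius $R^2\sqrt\delta$ about $x$. From now on, write $h_i=h_i(x)$ and $A_t=A_t(x)$. By (2) and (4), $h_i(y)/h_i\in[1/2,2]$ on $\mathcal B$ when $R^2\eta$ is small.

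An *$i$-normal* at $y\in\mathcal B$ is a vector $h_i\nabla(\phi_p-\phi_{p'})(y)$, where $p\ne p'$ are points of $P_i$ near $y$. By (2), (8) and (N2), any choice of one $i$-normal $\nu_i'$ per level at the same point satisfies

$$|\nu_i'|+|A_{h_i}^T\nu_i'|\le C,\qquad|\det(\nu'_1,\dots,\nu'_d)|\ge c. \tag{9}$$

Fix one such choice $\nu_1,\dots,\nu_d$ at $x$, with dual basis $\nu_1^*,\dots,\nu_d^*$. Expand any other choice as $\nu_i'=\sum_la_{il}\nu_l$. The matrix $(a_{il})$ has bounded entries, and its determinant is bounded away from zero.

Call $k<d$ a *jump* if $h_{k+1}\ge\Lambda h_k$, where $\Lambda$ is a large constant. At a jump, $\sigma_k(A_{h_k})=1$. Hence some orthogonal projection $P$ of rank $k$ satisfies $|Pv|\le|A_{h_k}^Tv|$ for all $v$. By (2) and (9), every $i$-normal has projection of norm at most $Ch_k/h_i$.

The matrix $P[\nu_1\cdots\nu_d]$ has $k$ singular values at least $c$, and its last $d-k$ columns are $O(1/\Lambda)$. For large $\Lambda$, its first $k$ columns are therefore uniformly independent. Applying $P$ to the expansion of $\nu_i'$ gives

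$$\max_{l\le k}|a_{il}|\le C\Big(\frac{h_k}{h_i}+\sum_{l>k}|a_{il}|\frac{h_k}{h_l}\Big), \tag{10}$$

with $C$ independent of $\Lambda$. For $i>k$, the right side is $O(1/\Lambda)$. Thus $(a_{il})$ is block triangular up to $O(1/\Lambda)$. Fix $\Lambda$ so large that its lower diagonal block has determinant bounded away from zero.

The jumps divide $\{1,\dots,d\}$ into *blocks*, within which the scales are comparable. We obtain

$$|a_{ik}|\le C\frac{h_k}{h_i}\ \text{ for all } i,k,\qquad|\det(a_{ik})_{i,k\ge l}|\ge c\ \text{ if }l\text{ starts a block}. \tag{11}$$

Indeed, the first bound is immediate for $k$ in the last block, and (10) extends it downward one block at a time.

### A.5 Moving onto the Hypersurfaces

**Lemma 8.** *Consider $n$ finite families of affine functions on $\mathbb R^n$. Suppose one can choose a pair from each family so that the $n$ differences of gradients are linearly independent. Then at some point every family attains its minimum at least twice.*

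*Proof.* Let $K_i$ be the convex hull of the gradients in family $i$, and let $K_i(v)$ be the hull of the gradients of its minimizers at $v$. For $\lambda_i>0$, the sets $\sum_i\lambda_iK_i(v)$ are the superdifferentials of the weighted sum of the minima. They subdivide $\sum_i\lambda_iK_i$. Those of full dimension come from a finite set of points $v$ that does not depend on $\lambda$.

Take volumes and compare the coefficients of $\lambda_1\cdots\lambda_n$. The mixed volume of the $K_i$ is positive because they contain independent segments. So the $K_i(v)$ have positive mixed volume for some $v$, and then none of them is a single point. ∎

Put $\|v\|=\max_kh_k|\langle\nu_k,v\rangle|$. If $l$ starts a block, let

$$\mathcal T_l=\operatorname{span}\{\nu_k^*:k\ge l\},\qquad G_l=\max_{i\ge l}h_i^2g_i.$$

By (11), $G_l$ is $C$-Lipschitz on $\mathcal B$ for $\|\cdot\|$. Also, $|v|\le C\|v\|/h_l$ on $\mathcal T_l$.

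**Lemma 9.** *If $|y-x|\le CR\sqrt\delta$ and $G_l(y)\le CRh_l^2$, then some $y'\in y+\mathcal T_l$ satisfies $G_l(y')=0$ and $\|y'-y\|\le CG_l(y)$.*

*Proof.* Let $y'$ be an interior point of $\mathcal B$ with $G_l(y')>0$. For each $i\ge l$, form a family of affine functions on $\mathcal T_l$. Include $v\mapsto h_i^2\langle\nabla\phi_p(y'),v\rangle$ for every $p\in P_i$ minimizing $\phi_p(y')$. If the minimizer is unique, also include $v\mapsto h_i^2\langle\nabla\phi_{p'}(y'),v\rangle+1$ for one $p'$ attaining the second smallest value.

By (11) and Lemma 8, all these families have a tie for the minimum at some $v\in\mathcal T_l$. This $v$ solves equations $h_i\langle\nu_i',v\rangle\in\{0,\pm1\}$, $i\ge l$, for some normals at $y'$. The matrix $(a_{ik}h_i/h_k)_{i,k\ge l}$ has a bounded inverse by (11), so $\|v\|\le C_1$.

Under a step $\theta v$ with $\theta\downarrow0$, each positive $h_i^2g_i$ decreases by at least $\theta-o(\theta)$. Each vanishing one remains $o(\theta)$. Therefore

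$$G_l(y'+\theta v)\le G_l(y')-\theta+o(\theta). \tag{12}$$

Now minimize $G_l(y')+\|y'-y\|/(2C_1)$ over $(y+\mathcal T_l)\cap\mathcal B$. A minimizer satisfies $\|y'-y\|\le2C_1G_l(y)$. It is within $CR\sqrt\delta$ of $x$, so it is interior to $\mathcal B$ for large $R$. By (12), $G_l(y')=0$. ∎

### A.6 The Shape of the Regions

Start at $x$ and apply Lemma 9 to each block, from the last to the first. At each step $G_l\le Ch_l^2$, because the functions $g_i$ of the later blocks already vanish. This produces a point of $S$ within $C\sqrt\delta$ of $x$.

Let $s\in S$ be nearest to $x$. Write $x-s=\sum_k\zeta_k\nu_k$, $M_k=|\zeta_k|/h_k$ and $M=\max_kM_k$. For each $j$, we reach a point $s'\in S$ from $s$ in three moves.

1. Move by $\pm Rh_j\nu_j^*$, with the sign of $\zeta_j$.
2. If a block follows that of $j$, let $l$ be its first index. The Lipschitz bound gives $G_l\le CRh_j^2$. Lemma 9 restores $G_l=0$ by a move $v\in\mathcal T_l$ with $\|v\|\le CRh_j^2$.
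3. Apply Lemma 9 to the block of $j$ and then to each earlier block. Each of these moves satisfies $\|v\|\le Ch_j^2$ and $|v|\le Ch_j$.

Altogether, $|s'-s|\le CRh_j$ and

$$\langle x-s,s'-s\rangle\ge h_j^2\Big(RM_j-CR\max_{k>j}M_k-CM\Big),$$

where an empty maximum is zero. Since $s$ is nearest to $x$, we have $2\langle x-s,s'-s\rangle\le|s'-s|^2$. Therefore

$$M_j\le C\max_{k>j}M_k+CM/R+CR.$$

Downward induction on $j$ gives $M\le C(M/R+R)$, so $M\le CR$ for large $R$. For $k_a=1$, equation (9) gives $h_k|\langle\nu_k,V_a(x)\rangle|\le C\delta/\eta$. Hence

$$|\langle x-s,V_a(x)\rangle|\le CR\delta/\eta.$$

### A.7 The Number of Prototypes

For $0\le j<d$, let $Z_j=\{y\in\mathcal B:g_i(y)=0\text{ for all }i>j\}$. Consider a subset of $Z_j$ of diameter at most $h_{j+1}$. By Lemma 7(c) and (e), at most $N_0$ points of each $P_i$, $i>j$, occur as minimizers on it. Divide it into a bounded number of pieces according to a choice of tying pair at each of these levels.

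Take the corresponding normals $\nu_i'$ at one point of a piece. By (8), any two points $y_1,y_2$ of that piece satisfy

$$|\langle\nu_i',y_1-y_2\rangle|\le C\eta|y_1-y_2|\qquad(i>j).$$

By (9), the piece lies on a Lipschitz graph of dimension $j$. For $j\ge1$, it can therefore be divided into $C(h_{j+1}/h_j)^j$ sets of diameter at most $h_j$. For $j=0$, it has at most one point.

Cover $\mathcal B$ by sets of diameter $h_d$, and apply this successively for $j=d-1,\dots,0$. Using (3),

$$\#(S\cap\mathcal B)\le C\Big(\frac{R^2\sqrt\delta}{h_d}\Big)^d\prod_{j=1}^{d-1}\Big(\frac{h_{j+1}}{h_j}\Big)^j=\frac{CR^{2d}\delta^{d/2}}{h_1\cdots h_d}\le CR^{2d}\delta^{d/2-D}.$$

At most $C\delta^{-d/2}$ such balls cover $S$. Since $R$ and $\eta$ are now fixed, Theorem 2 follows. ∎

## Appendix B. Proof of the Lower Bound in Theorem 1

Near the point of Assumption 1, choose a small ball $B$ whose concentric dilate $4B$ lies in $\Omega$ and has constant weights. On $4B$, choose a smooth orthonormal frame with $\mathcal V_k=\operatorname{span}\{E_j:w_j\le k\}$. By continuity and compactness, all $x\in B$ and unit vectors $u$ satisfy

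$$1\le C\Big(|H(x)[u]|+\sum_{w_j<\infty}|\langle u,E_j(x)\rangle|\Big). \tag{13}$$

### B.1 A Translation Estimate

**Lemma 10.** *If $F$ is Lipschitz, $w_j<\infty$ and $t>0$ is small, then*

$$\int_B|F(x\pm tE_j(x))-F(x)|\,dx\le Ct^{1/w_j}\int_{2B}|J\nabla F|+Ct^2\operatorname{Lip}(F).$$

*Proof.* Let $\mathcal L_k$ consist of the combinations, with smooth coefficients, of brackets of length at most $k$. Then $[\mathcal L_k,\mathcal L_l]\subset\mathcal L_{k+l}$, and $E_j\in\mathcal L_{w_j}$ because the ranks are constant. The identity $f[X,Z]=[fX,Z]+(Zf)X$ shows that every element of $\mathcal L_k$ is a sum of brackets, of length at most $k$, of elements of $\mathcal L_1$.

A *word* is a finite composition of flows $\exp(\tau^nW)$, with $n\ge1$ and $W\in\mathcal L_1$. By the Baker–Campbell–Hausdorff formula, its action on functions has formal Taylor series $\exp(\sum_n\tau^nU_n)$, with $U_n\in\mathcal L_n$.

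Conversely, every $U\in\mathcal L_n$ occurs as the leading term $\tau^nU$ of a word. For a bracket of length $l\le n$, take the iterated commutator of flows with times $\tau^{n-l+1},\tau,\dots,\tau$. For a sum, concatenate words.

Put $k=w_j$ and $\tau=t^{1/k}$. Start from a word with leading term $\pm\tau^kE_j$, and append words that cancel the terms of orders $k+1,\dots,2k-1$. The resulting word satisfies $\Psi_\tau(x)=x\pm tE_j(x)+O(t^2)$.

Each of its flows runs for time at most $\tau$ along a field with $|WF|\le C|J\nabla F|$. All intermediate maps have Jacobians close to one and send $B$ into $2B$. Integration along the flows gives

$$\int_B|F\circ\Psi_\tau-F|\le C\tau\int_{2B}|J\nabla F|.$$

This holds first for smooth $F$, and then for Lipschitz $F$ by mollification. The remainder $O(t^2)$ gives the last term in the lemma. ∎

### B.2 Derivatives Toward the Prototype

Fix a predictor with at most $m$ experts, and put $f=|\widehat\beta-\beta|$. Suppose $\int_\Omega f\le\delta$ for a sufficiently small $\delta>0$. We will show that $m\ge c\delta^{-D_\beta}$. This gives $\int_\Omega f\ge cm^{-1/D_\beta}$ for every predictor. The theorem then follows from the Cauchy–Schwarz inequality and the lower bound on $p_x$.

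For almost every $x$, let $s(x)$ be the unique nearest prototype. Set $r=|x-s(x)|$ and $u=\nabla r=(x-s(x))/r$. Let $a=K\sqrt\delta$ and $\lambda=\min(r,a)$. The constant $K\ge1$ is chosen below, and $\delta$ is small enough that $a^3\le\delta$.

The points $T_\theta(x)=x-\theta\lambda u$, for $\theta\in\{0,\frac14,\frac12\}$, lie in the region of $x$ and so use the same expert. The coefficients of a quadratic polynomial are bounded in terms of its values at three fixed points. Taylor's formula therefore gives

$$\lambda|Ju|+\lambda^2|H[u]|\le C\sum_\theta f(T_\theta x)+Ca^3.$$

Each $T_\theta$ maps every region into itself radially, by $r\mapsto r-\theta\min(r,a)$. It is injective, with Jacobian at least $2^{-d}$. Integration yields

$$\int_{2B}\big(\lambda|Ju|+\lambda^2|H[u]|\big)\le C\delta, \tag{14}$$

with $C$ independent of $K$.

### B.3 Most Inputs Are Close to Their Prototype

Take $F=\max(r,a)$. By (14), $\int_{2B}|J\nabla F|\le C\delta/a$.

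Suppose $r(x)\ge2a$ and $t\le a$. Then $F=r$ at $x$ and at $x\pm tE_j$. For one of the two signs, the distance to $s(x)$ is at most $r-t|\langle u,E_j\rangle|+t^2/a$. Hence

$$t|\langle u,E_j\rangle|\le\sum_\pm|F(x\pm tE_j)-F(x)|+t^2/a.$$

Integrate (13) over $B\cap\{r\ge2a\}$. Lemma 10 with $t=\sqrt\delta$, together with (14), gives

$$\operatorname{vol}(B\cap\{r\ge2a\})\le C\Big(\frac\delta{a^2}+\frac\delta{at}+\frac ta\Big)\le\frac CK.$$

Fix $K$ so that this is at most $\operatorname{vol}(B)/4$.

### B.4 The Widths of the Regions

Now take $F=\frac12\min(r,2a)^2$. By (14), $\int_{2B}|J\nabla F|\le C\delta$. If $r(x)<2a$, then $F(y)\le\frac12|y-s(x)|^2$ for all $y$, with equality at $y=x$. Therefore

$$t|\langle x-s(x),E_j(x)\rangle|\le\sum_\pm|F(x\pm tE_j)-F(x)|+t^2/2.$$

For finite $w_j$, Lemma 10 with $t=\delta^{\alpha(w_j)}$ gives

$$\int_{B\cap\{r<2a\}}|\langle x-s(x),E_j(x)\rangle|\,dx\le C(\delta t^{1/w_j-1}+t)\le C\delta^{\alpha(w_j)}.$$

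For $w_j=\infty$, the final bound follows directly from $r<2a$.

By Markov's inequality, on at least half of $B$ we have $r<2a$ and $|\langle x-s(x),E_j(x)\rangle|\le C\delta^{\alpha(w_j)}$ for all $j$. Replacing $E_j(x)$ by $E_j(s(x))$ changes these inner products by $O(\delta)$. Each prototype thus serves a part of this set that lies in a box of volume $C\delta^{D_\beta}$. Hence $m\ge c\delta^{-D_\beta}$. ∎

## Appendix C. Remaining Proofs for Sections 4 and 5

### C.1 The Upper Bounds in Theorem 1

Fix an integer $r\ge2$. Take all brackets of length less than $r$, with their lengths as degrees, together with the coordinate fields with degree $r$. By the Jacobi identity, this is a bracket system. Its weights are $\min(w_j,r)$, so its effective dimension is at most $D_\beta+d/(4r-2)$. Applying Theorem 2 for arbitrarily large $r$ proves part 1.

For part 2, extend $\beta$ holomorphically near $\Omega$. An increasing chain of coherent subsheaves of a coherent analytic sheaf is stationary near each compact set (Grauert and Remmert, 1984). Hence, for some $r$, every bracket is locally a combination of brackets of length at most $r$ with analytic coefficients. Taking real parts and using a partition of unity gives smooth coefficients near $\Omega$. These brackets form a system with weights $w_j$, and Theorem 2 applies. ∎

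### C.2 Proof of Theorem 3

We always have $\dim\mathcal V_k\le\sum_{l\le k}W_q(l)$, so $w_j\ge w_j^*$. The first system of Appendix C.1, with $r=\max(2,w_d^*)$, gives the upper bound.

Fix an interior point $x_0$ of $\Omega$. If $w(x_0)=w^*$, then $D_\beta=D_{d,q}$ and Assumption 1 holds, so Theorem 1 gives the lower bound. The equality $w(x_0)=w^*$ says that finitely many matrices have maximal possible rank. This is the nonvanishing of a polynomial in finitely many derivatives of $\beta$ at $x_0$. It is therefore an open dense condition, provided one example exists.

Translate $x_0$ to the origin. Quotient the free nilpotent Lie algebra of step $w_d^*$ on $q$ generators by a subspace of its top layer, so that the quotient has dimension $d$. In exponential coordinates, its generators are polynomial vector fields $Z_a=\sum_jZ_a^j\partial_j$.

Give $x_j$ degree $w_j^*$ and $\partial_j$ degree $-w_j^*$. Each $Z_a$ is homogeneous of degree $-1$. At the origin, the brackets of length $k$ span the coordinate directions of weight $k$. Set $\beta_a=\sum_jx_jZ_a^j$. Then

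$$\nabla\beta_a=Z_a+\sum_{i,j}x_j(\partial_iZ_a^j)\,\partial_i.$$

A term of the last sum is nonzero only if $w_i^*<w_j^*$, and then its degree is $2(w_j^*-w_i^*)-1\ge1$. So a bracket of $k$ gradients differs from the corresponding bracket of the $Z_a$ by fields of degree greater than $-k$. At the origin, those fields lie in the span of the coordinate directions of weight less than $k$. Induction on $k$ gives $w(0)=w^*$. ∎

### C.3 Proofs of Proposition 4 and Corollary 5

*Upper bound.* Take a grid of spacing $h$ in $\Omega$, and put $L=1+\max_\Omega\|J\|$. For each grid point $g$, choose an $h^2$-net $N_g\ni0$ of the set $\{J(g)z:|z|\le2\sqrt d\,h\}$, with $O(h^{-q_\beta})$ elements. For $k\in N_g$, give expert $(g,k)$ the constant $\beta(g)+k$ and the routing cost

$$|x-g|^2+\frac{|J(g)(x-g)-k|^2-|J(g)(x-g)|^2}{2L^2}.$$

This cost is $|x|^2$ plus an affine function, so it defines a linear router. It is at least $|x-g|^2/2$, and it equals $|x-g|^2$ for $k=0$. The selected expert therefore has $|x-g|\le2\sqrt d\,h$, and its $k$ is within $h^2$ of $J(g)(x-g)$. The uniform error is $O(h^2)$, with $O(h^{-d-q_\beta})$ experts.

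*Lower bound.* On a small ball $B\subset\Omega$, the rank of $J$ is $q_\beta$ and $|z|^2\le C(|Jz|^2+|H[z]|)$ for all $z$. Let $K$ be the intersection of a region with $B$. Suppose it has positive volume, diameter $\ell$ and mean absolute error $\bar e$.

On a convex body, the maximum norm of a quadratic polynomial is at most a constant times its mean norm. This follows from John's ellipsoid theorem and equivalence of norms. Applying it to the Taylor polynomial at $x\in K$ gives

$$|J(x)(y-x)|+|H(x)[y-x]|\le C(\bar e+\ell^3)\qquad(y\in K).$$

For small $B$, we deduce $\ell^2\le C\bar e$. Thus $K$ lies in a box with $q_\beta$ sides $C\bar e$ and remaining sides $C\sqrt{\bar e}$. If the total absolute error is at most $\delta$, regions with $\bar e\le C\delta$ cover half of $B$. Hence $m\ge c\delta^{-(d+q_\beta)/2}$, and the Cauchy–Schwarz inequality completes the proof.

*Corollary 5.* For analytic $\beta$, each $\dim\mathcal V_k$ attains its maximum on an open dense set. The maximizers of (1) are therefore the points where all these dimensions are maximal. In the integrable case, $\mathcal V_\infty=\mathcal V_1$ there, so $D_\beta=(d+q_\beta)/2$ and Assumption 1 gives the hypothesis of Proposition 4. Otherwise some weight equals $2$ at these points, so $D_\beta\ge(d+q_\beta)/2+1/6$. Both conclusions follow from Theorem 1 and Proposition 4. ∎

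### C.4 Proof of Corollary 6

We use the standard calculation for partitioning estimates (Györfi et al., 2002). Let $\rho_i$ be the probability of region $i$, let $n_i$ be its number of examples, and put $b=\max_\Omega|\beta|$. The test error is the sum of the approximation error and the estimation error $\sum_i\rho_i|\widetilde c_i-c_i^{\rm opt}|^2$. Here $\widetilde c_i$ is the learned constant and $c_i^{\rm opt}$ is the conditional mean of $y$ in the region. The expected estimation error is at most

$$\sum_{i:\rho_i>0}\rho_i\Big((\sigma^2+b^2)\,\mathbb E\frac{\mathbf 1_{n_i>0}}{n_i}+b^2(1-\rho_i)^n\Big)\le(2\sigma^2+3b^2)\frac mn.$$

The last step uses $\mathbb E[\mathbf 1_{n_i>0}/n_i]\le2/(n\rho_i)$ and $\rho_i(1-\rho_i)^n\le1/n$. Adding the approximation bound of Theorem 1 or Theorem 3 completes the proof. ∎
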